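# THE CRITICAL KULLBACK–LEIBLER RADIUS FOR CERTIFYING PORTFOLIO RISK

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how large a Kullback–Leibler ambiguity set must be for the worst-case risk of a portfolio to bound its true risk. The data are $T$ independent scenarios from an arbitrary unknown distribution of $n$ asset returns, and portfolio payoffs are assumed nonnegative. The nominal distribution is the empirical one, with a total-loss scenario added at a small probability such as $(\log T)^2/T$. We require the bound to hold simultaneously for all portfolios and all law-invariant coherent risk measures. For fixed $n$ and $T\to\infty$, this property has a sharp distribution-free threshold at the radius $c_n(\log T)/T$, where $c_n=(1+u^3)/4$ and $u\ge1$ solves $(u-1)^2(u+2)=4\lfloor n/2\rfloor$. With any larger constant, the property holds with probability tending to one, uniformly over distributions. With any smaller constant, it fails with probability tending to one for long-only portfolios, under a distribution and a risk measure that depend on $T$. We also prove that, at every sample size, a radius and a total-loss probability of order $(n\log T+\log(1/\delta))/T$ certify all monotone risk functionals with confidence $1-\delta$.

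**Key words.** worst-case risk, portfolio selection, distributionally robust optimization, stochastic dominance, concave majorant

**AMS subject classifications.** 90C15, 90C47, 91G10, 62G15

**1. Introduction.** Robust portfolio selection replaces the risk computed under an estimated distribution by the largest risk over an ambiguity set. Calafiore [6] proposed the set of all scenario probabilities within Kullback–Leibler (KL) divergence $d$ of a nominal vector, and gave algorithms for the resulting variance and absolute deviation problems. That work takes $d$ as given. The protection offered against estimation error depends on this choice: when the scenarios are a random sample, which radius makes the reported worst-case risk an upper bound on the true risk?

One answer is to make the ambiguity set contain the true distribution. For divergence balls around the sample, this requires finite support, and the radius grows with the number of atoms [3]. For Wasserstein balls, the radius deteriorates rapidly with the dimension [20]. Lam [16] and Duchi, Glynn, and Namkoong [8] showed that containment is unnecessary. For a fixed distribution, a radius of order $1/T$ gives asymptotically valid bounds on expectations and smooth functionals, under regularity conditions. For expected losses, finite-sample bounds appear in [9] and optimality in the large deviations regime in [22]. These results do not extend to coherent risk measures in general, which need not be smooth, or even continuous, in the distribution.

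A different approach, going back to Anderson [2], bounds the whole distribution function of the payoff. Leqi et al. [17] do so uniformly over decisions and deduce bounds for Hölder continuous risk functionals. Snell et al. [21] use confidence bands for quantile-based measures. We borrow the principle that one dominating distribution certifies many risk measures at once. Our question is how much divergence it takes to obtain such a distribution by reweighting the scenarios.

The main result answers this question with the exact leading constant. We assume independent scenarios and nonnegative payoffs, and add one total-loss scenario of small probability. For fixed $n$, the least radius that certifies all long-only portfolios and all law-invariant coherent risk measures, whatever the distribution, is

$$
d=(c_n+o(1))\frac{\log T}{T},\qquad c_1=\tfrac12,\quad c_2=c_3=\tfrac94,\quad c_n\sim \tfrac n2 .
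$$

The sufficiency part needs no moment, tail, or smoothness condition. The necessity part uses distributions that vary with $T$. It shows that no radius of order $1/T$ is valid uniformly over distributions and risk measures, even for one asset. A second theorem gives a finite-sample guarantee of the same order for all monotone risk functionals, convex or not.

The logarithm has a classical source: statistics built from the concave majorant of an empirical distribution function grow like $\log T$ (Groeneboom and Pyke [12]). The work here lies in the maximum over portfolios. We show that the loss tails of all portfolios, viewed at all probability levels together, fall into $T^{\lfloor n/2\rfloor+o(1)}$ classes. This uses shallow cuttings [18]; the same exponent occurs in a related overlay problem [14]. The parts of the gain tails that matter to a risk-averse investor fall into only $T^{o(1)}$ classes. For the converse we build a market that behaves like a branching random walk, and the constant takes the familiar form of the speed of such a walk [4].

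Section 2 sets up the model and states the results. Section 3 constructs the reweighting for one portfolio, and section 4 derives the finite-sample guarantee. Sections 5 and 6 prove the two sides of the threshold, and section 7 concludes. Two technical arguments are placed in appendices.

**1.1. Notation.** We write $L=\log T$ and $\nu=\lfloor n/2\rfloor$. For a measure $P$ and a function $g$, $Pg$ is the integral of $g$. The letter $C$ denotes a constant that may change from line to line. It is absolute through section 4, and may depend on $n$ and on other fixed parameters afterwards.

**2. Preliminaries and main results.** Let $\mathcal X\subset\{x\in\mathbb R^n:\mathbf 1^\top x=1\}$ be a nonempty compact set of portfolios. The vector $r$ of gross returns has an unknown law $P$ on the cone

$$
\mathcal R=\{r:\ r^\top x\ge0\ \text{for all }x\in\mathcal X\}.
$$

For long-only portfolios, $\mathcal X$ is the standard simplex and $\mathcal R$ is the nonnegative orthant. We observe independent scenarios $r(1),\dots,r(T)$ from $P$, with empirical law $P_T$.

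**2.1. The ambiguity set and certified risk.** We add the total-loss scenario $r(0)=0$. For $\sigma\in(0,1/2]$, the nominal probabilities are $\eta_0=\sigma$ and $\eta_k=(1-\sigma)/T$ for $k\ge1$. The ambiguity set is that of [6]:

$$
\mathcal K(\eta,d)=\Big\{\pi\ge0:\ \mathbf 1^\top\pi=1,\ \ \mathrm{KL}(\pi,\eta)=\sum_{k=0}^T\pi_k\log\frac{\pi_k}{\eta_k}\le d\Big\}.
$$

Let $P_x$ and $\pi_x$ be the laws of the payoff $r^\top x$ under $P$ and $\pi$. For a function $\Upsilon$ of payoff laws, the true risk is $\Upsilon(P_x)$ and the worst-case risk is

$$
\Upsilon_{\rm wc}(x)=\sup_{\pi\in\mathcal K(\eta,d)}\Upsilon(\pi_x).
$$

Let $\mu,\mu'$ be laws on $[0,\infty)$ with distribution functions $F,F'$. Write $\mu\preceq_1\mu'$ if $F\ge F'$, and $\mu\preceq_2\mu'$ if $\int_0^t(F-F')\ge0$ for all $t\ge0$. These are the usual stochastic dominance orders. We call $\Upsilon$ *monotone* if $\mu\preceq_1\mu'$ implies $\Upsilon(\mu)\ge\Upsilon(\mu')$, and *risk-averse* if the same holds with $\preceq_2$.

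Value-at-risk is monotone. Law-invariant convex risk measures, and in particular coherent ones, are risk-averse (as usual, they are taken to be lower semicontinuous on an $L^p$ space over an atomless probability space); see [10]. The absolute deviation objective of [6] is a multiple of such a measure when its weight $\gamma$ on the mean is at least 2.

For $i=1,2$, define the event

$$
\mathcal V_i=\{\text{for every }x\in\mathcal X\text{ there is }\pi\in\mathcal K(\eta,d)\text{ with }\pi_x\preceq_iP_x\}.
$$

On $\mathcal V_2$ we have

$$
\Upsilon(P_x)\le\Upsilon_{\rm wc}(x)\quad\text{for all }x\in\mathcal X \tag{2.1}
$$

and all risk-averse $\Upsilon$. On $\mathcal V_1$, (2.1) holds for all monotone $\Upsilon$. In particular, the optimal robust value bounds the true risk of an optimal robust portfolio. This remains true if the risk measure and further portfolio constraints are chosen after seeing the data.

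**2.2. The critical radius.** For $s\ge0$ let

$$
b(s)=\inf_{u>1}\frac{u^2}{u^2-1}\Big(s+\frac{u-1}{2}\Big). \tag{2.2}
$$

Differentiation gives $b(s)=u^3/4$, where $u\ge1$ solves $(u-1)^2(u+2)=4s$. Thus $b$ is continuous and increasing, with $b(0)=1/4$. Define

$$
c_n=b(\nu)+\tfrac14 .
$$

THEOREM 2.1. *Fix $n\ge1$ and $c>0$. Let $d=c(\log T)/T$, let $\sigma=\sigma_T$, and let $T\to\infty$.*

*(a) If $c>c_n$ and $T\sigma/\log T\to\infty$, then $\mathrm{Prob}(\mathcal V_2)\to1$, uniformly in $\mathcal X$ and $P$.*

*(b) Suppose that $c<c_n$, that $\sigma\le T^{-1+o(1)}$, and that $\mathcal X$ is the standard simplex. For each $T$ there are a law $P$ on $[0,1]^n$ and a law-invariant coherent risk measure $\Upsilon$, neither depending on the sample, such that (2.1) fails with probability tending to one. The measure $\Upsilon$ is a finite mixture of conditional values-at-risk.*

The choice $\sigma=(\log T)^2/T$ satisfies both hypotheses.

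THEOREM 2.2. *There is an absolute constant $C_0$ such that, for all $n\ge1$, $T\ge2$, $\delta\in(0,1)$, $\mathcal X$, and $P$,*

$$
\min(\sigma,d)\ge C_0\,\frac{n\log T+\log(1/\delta)}{T}\quad\Longrightarrow\quad \mathrm{Prob}(\mathcal V_1)\ge1-\delta .
$$

*Remark 1 (numerical values).* With $u$ the root for $s=\nu$, we have $c_n=\nu+(3u-1)/4\ge n/2$. Hence the term $n\log T$ in Theorem 2.2 has the right order.

| $n$ | 1 | 2, 3 | 4, 5 | 10, 11 | 30, 31 |
|---|---|---|---|---|---|
| $c_n$ | $1/2$ | $9/4$ | $\approx3.52$ | $7$ | $\approx17.85$ |

In [6], ambiguity is reported as a percentage of $\log(1/\eta_{\min})$. On that scale the threshold is asymptotically $100c_n/T$ percent.

*Remark 2 (the added scenario).* Some scenario of this kind is necessary. If $P$ has a density, every sampled payoff of a fixed portfolio almost surely exceeds its essential infimum, so no reweighting of the sample alone gives dominance. By translation, zero can be replaced by any known vector $r(0)$ such that, almost surely, $r(0)^\top x\le r^\top x$ on $\mathcal X$.

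*Remark 3 (direction of the divergence).* Theorem 2.2 is false, at every finite radius, for the reversed ball $\mathrm{KL}(\eta,\pi)\le d$. Let $n=2$, let $\mathcal X$ be the simplex, and let $P$ be uniform on the positive quarter of the unit circle. Each sampled scenario is the unique best outcome for some portfolio. First-order dominance then requires giving it probability zero, which only the ball of [6] permits.

**2.3. Tools.** We use the following known results.

**(F1)** *Vapnik–Chervonenkis (VC) bounds* [5, 13]. Consider a class of sets of VC dimension at most $V$, where $V\ge1$, and $M\ge2$ independent points from a law $\mu$, with empirical law $\mu_M$. With probability at least $1-\delta$, every set $A$ in the class satisfies

$$
|\mu_M(A)-\mu(A)|\le C\big(\sqrt{\lambda\mu(A)}+\lambda\big),\qquad \lambda=\frac{V\log M+\log(1/\delta)}{M}.
$$

Also $\mathbf E\sup_A|\mu_M(A)-\mu(A)|\le C\sqrt{V/M}$. For $\epsilon\le1$, the class contains an $\epsilon$-net of size at most $(C/\epsilon)^V$ for the distance $\mu(A\triangle A')$. We apply this to halfspaces and to intersections of two halfspaces, for which $V\le Cn$.

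**(F2)** *Strong approximation* [15]. The empirical distribution function $G$ of $T$ independent uniform variables can be coupled with a Brownian bridge $\mathbb B$ so that, for every $y\ge0$,

$$
\mathrm{Prob}\Big\{\sup_v\big|T(G(v)-v)-\sqrt T\,\mathbb B(v)\big|>C(L+y)\Big\}\le Ce^{-y}.
$$

**(F3)** *Monotone projection.* Let $\Pi$ be the Euclidean projection onto the cone $\{z\in\mathbb R^N:z_1\ge\dots\ge z_N\ge0\}$. For a standard Gaussian vector $Z$, put $Y_N=\|\Pi Z\|^2/2$. Then $2Y_N$ is a mixture of $\chi^2_i$ laws, $0\le i\le N$, weighted by the conic intrinsic volumes [19]. These weights are the coefficients of the polynomial $\prod_{j\le N}(u+2j-1)/(2j)$ [11, Theorem 1.1]. Consequently,

$$
\mathbf E\exp\big((1-u^{-2})Y_N\big)=\prod_{j=1}^N\Big(1+\frac{u-1}{2j}\Big),\qquad u>0. \tag{2.3}
$$

Moreover, $\langle\Pi Z,Z\rangle=\|\Pi Z\|^2$. Since $Z-\Pi Z$ lies in the polar cone, each partial sum of $\Pi Z$ is at least the corresponding partial sum of $Z$.

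**3. Reweighting the scenarios for one portfolio.** By Appendix A, it suffices to prove Theorems 2.1(a) and 2.2 when $P$ has a positive density on $\mathcal R$. We assume this in sections 3–5. The distribution function $F_x$ of $P_x$ is then a homeomorphism from $(0,\infty)$ to $(0,1)$, with inverse $q_x$.

For $0<v\le1/2$, define the loss and gain tails

$$
A_x^-(v)=\{r:r^\top x<q_x(v)\},\qquad A_x^+(v)=\{r:r^\top x>q_x(1-v)\}.
$$

Both have probability $v$. The optimism of the sample on these tails is measured by

$$
D_x^-(v)=v-P_T(A_x^-(v)),\qquad D_x^+(v)=P_T(A_x^+(v))-v .
$$

A *profile* is a Lipschitz, concave, nondecreasing function $H:[0,1/2]\to[0,\infty)$. We set $\|H\|^2=\int_0^{1/2}H'(v)^2dv$. The first lemma converts profiles that bound $D_x^\pm$ into scenario probabilities.

LEMMA 3.1. *Fix $x$ and $\epsilon\in(0,1/4]$. Let $H^-,H^+,m$ be profiles with $H^-(0)=m(0)=0$ and $m'\le\epsilon$. Suppose that, for a number $\bar D$,*

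$$
|D_x^\pm|\le\bar D\le\epsilon/2,\qquad D_x^-\le H^-+\sigma/4,\qquad \|H^-\|^2\le\epsilon\sigma .
$$

*Then there is a probability vector $\pi$ with*

$$
\mathrm{KL}(\pi,\eta)\le H^+(0)+\frac1{2(1-2\epsilon)}\sum_{\pm}\big(\|H^\pm\|+\|m\|+2\bar D\big)^2 . \tag{3.1}
$$

*The difference $\Delta$ between the distribution functions of $\pi_x$ and $P_x$ satisfies, for $0<v\le1/2$:*

*(i) $\Delta(q_x(v))\ge m(v)$;*

*(ii) $\Delta(q_x(1-v))\ge m(v)$ whenever $D_x^+(v)\le H^+(v)$;*

*(iii) $\Delta(q_x(1-v))\ge-D_x^+(v)$.*

*Proof.* Define $H$ on $[0,1]$ by setting, for $v\le1/2$,

$$
H(v)=\min\{\bar D,\ 2\bar Dv+\min(H^-(v),\epsilon v)\},\qquad H(1-v)=\min\{\bar D,\ 2\bar Dv+H^+(v)\}.
$$

The two definitions agree at $1/2$. We have $H(0)=0$, $H(1)\le H^+(0)$, and $H'\le2\epsilon$. Taking the minimum with $\epsilon v$ replaces an initial part of $H^-$ by a line with no larger increment, so it does not increase the norm. Hence the $L^2$ norms of $H'$ on the two halves of $[0,1]$ are at most $\|H^\pm\|+2\bar D$.

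Let $\bar m(v)=m(\min(v,1-v))$. Define a Lipschitz distribution function $\Psi$ on $[0,1]$ by

$$
\Psi(v-H(v))=v+\bar m(v),
$$

with $\Psi=1$ on $[1-H(1),1]$. Note that $\Psi(y)\ge y$. Order the scenarios by increasing payoff, and assign them consecutive subintervals of $[0,1]$ of lengths $\eta_k$. Let $\pi_k$ be the increment of $\Psi$ over the interval of scenario $k$. If $F_\eta$ is the distribution function of $\eta_x$, then that of $\pi_x$ is $\Psi\circ F_\eta$.

Put $a_1=1+\bar m'$ and $a_2=1-H'$. Both are at least $1-2\epsilon$. Jensen's inequality, a change of variable, and Taylor's formula give

$$
\mathrm{KL}(\pi,\eta)\le\int_0^1\Psi'\log\Psi'=\int_0^1a_1\log\frac{a_1}{a_2}\le\int_0^1\Big[a_1-a_2+\frac{(a_1-a_2)^2}{2(1-2\epsilon)}\Big].
$$

Since $\int(a_1-a_2)=H(1)$, this proves (3.1).

Let $G$ be the empirical distribution function of the payoff, so that $F_\eta=G+\sigma(1-G)$ on $[0,\infty)$. Then $F_\eta(q_x(1-v))\ge1-v-D_x^+(v)$, which gives (ii) and (iii).

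For (i), observe that

$$
H^-(v)-\epsilon v\le\|H^-\|\sqrt v-\epsilon v\le\frac{\|H^-\|^2}{4\epsilon}\le\frac\sigma4 .
$$

Thus $D_x^-(v)\le H(v)+\sigma/2$. Either $G(q_x(v))\ge1/2\ge v$, or $F_\eta(q_x(v))\ge v-D_x^-(v)+\sigma/2$. In both cases $F_\eta(q_x(v))\ge v-H(v)$, and (i) follows. $\square$

The second lemma supplies the profiles for a portfolio that does not depend on the sample.

LEMMA 3.2. *Fix $x$, one of the two signs, $u>1$, and $y\ge0$. With probability at least $1-Ce^{-y}$, there is a profile $H$ with $H(0)=0$ such that*

$$
D_x^\pm\le H+C\,\frac{L+y}{T},\qquad \frac T2\|H\|^2\le\frac{u^2}{u^2-1}\Big(y+\frac{u-1}{2}(L+1)\Big). \tag{3.2}
$$

*Proof.* The variables $F_x(r(k)^\top x)$ are uniform. Apply (F2), the symmetry of the bridge, and the Gaussian tail bound for its oscillation on each interval $[j/T,(j+1)/T]$. With probability at least $1-Ce^{-y}$ we obtain, for all $v$,

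$$
D_x^\pm(v)\le \mathbb B(\lfloor Tv\rfloor/T)/\sqrt T+C(L+y)/T .
$$

Let $t$ be the bound on $T\|H\|^2/2$ in (3.2). Let $E$ be the event that no profile with $H(0)=0$ and $T\|H\|^2/2\le t$ dominates $\mathbb B/\sqrt T$ at the points $j/T\le1/2$. It remains to bound the probability of $E$.

Take an independent standard Gaussian variable $\xi$. Then $W(v)=\mathbb B(v)+v\xi$ is a Brownian motion, and $W\ge\mathbb B$ when $\xi\ge0$. Put $Z_j=\sqrt T\,[W(j/T)-W((j-1)/T)]$ for $j\le T$. The piecewise linear function that starts at zero and has slope $(\Pi Z)_j$ on the $j$th interval restricts to a profile. By (F3), it dominates $W/\sqrt T$ on the grid and satisfies $T\|H\|^2/2\le Y_T$.

Therefore $\mathrm{Prob}(E)\le2\,\mathrm{Prob}(Y_T>t)$. For $N=T$, the product in (2.3) is at most $e^{(u-1)(L+1)/2}$. Markov's inequality gives $\mathrm{Prob}(E)\le2e^{-y}$. $\square$

**4. A finite-sample guarantee for all portfolios.** To pass from one portfolio to all of them, we need nets that approximate the tails at many levels simultaneously.

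LEMMA 4.1. *Let $\mathcal X_0\subset\mathcal X$, let $B_1,\dots,B_J$ be Borel sets, and let $\epsilon\in(0,1)$. There is a set $\mathcal N\subset\mathcal X_0$ of size at most $(CJ/\epsilon^2)^n$ with the following property. Every $x\in\mathcal X_0$ has a representative $x'\in\mathcal N$ such that, for all $v$, all $j$, and either sign,*

$$
A_x^\pm(v)\cup A_{x'}^\pm(v)\subset B_j\quad\Longrightarrow\quad P\big(A_x^\pm(v)\triangle A_{x'}^\pm(v)\big)\le2\epsilon P(B_j).
$$

*Proof.* We may discard the sets $B_j$ of probability zero. Choose $j$ uniformly, draw $r,r'$ independently from $P(\cdot\mid B_j)$, and let $\mu$ be the law of $r-r'$. The halfspaces $\{z:z^\top x>0\}$, $x\in\mathcal X_0$, have VC dimension at most $n$. By (F1), they have an $(\epsilon^2/J)$-net for $\mu$ of the stated size.

Let $A,A'\subset B_j$ be corresponding tails of $x$ and of its representative. They have equal probability, so $P(A\setminus A')=P(A'\setminus A)=:\alpha$. If $r\in A\setminus A'$ and $r'\in A'\setminus A$, the two portfolios rank $r$ and $r'$ in strictly opposite orders. Hence $\alpha^2/(JP(B_j)^2)\le\epsilon^2/J$. $\square$

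*Proof of Theorem 2.2.* Let $\lambda=(nL+\log(1/\delta))/T$. Since $\sigma\le1/2$, the hypothesis gives $\lambda\le1/(2C_0)$. Apply Lemma 4.1 with the single set $\mathbb R^n$ and $\epsilon=1/T$. This yields at most $T^{Cn}$ representatives.

By (F1), with probability at least $1-\delta/2$, every $x$ satisfies

$$
|D_x^\pm|\le C\sqrt\lambda,\qquad |D_x^\pm-D_{x'}^\pm|\le C\lambda .
$$

Apply Lemma 3.2 to all representatives and both signs, with $u=2$ and $y=CT\lambda$. By a union bound, with total probability at least $1-\delta$, every $x$ has profiles $H^\pm$ vanishing at zero such that $D_x^\pm\le H^\pm+C\lambda$ and $\|H^\pm\|^2\le C\lambda$.

If $C_0$ is large enough, Lemma 3.1 applies with $\epsilon=1/4$, $m=0$, and the profiles $H^-$ and $H^++C\lambda$. It gives $\mathrm{KL}(\pi,\eta)\le C\lambda\le d$. Parts (i) and (ii) give $\Delta\ge0$, that is, $\pi_x\preceq_1P_x$. $\square$

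**5. Radii above the threshold.** We now prove Theorem 2.1(a). All estimates are uniform in $P$ and $\mathcal X$, and "with high probability" means with probability $1-o(1)$. Fix $\kappa\in(0,1/4]$ so small that

$$
\frac{b(\nu+\kappa)+b(\kappa)}{1-2\kappa}<c. \tag{5.1}
$$

In this section,

$$
\lambda=L/T,\qquad v_*=\lambda L^2,\qquad m(v)=\frac1L\min\big(v,\sqrt{\lambda v}\big)\quad(v\ge0).
$$

The function $m$ is concave, with $m'\le1/L$ and $\|m\|^2=O(\lambda/L)$. It satisfies $m(v)\ge\lambda$ for $v\ge v_*$.

By (F1), with high probability the following hold for all portfolios $x$, levels $v$, and halfspaces $A,A'$:

$$
|D_x^\pm(v)|\le\bar D:=L^{1/4}/\sqrt T,\qquad |D_x^\pm(v)|\le C\big(\sqrt{\lambda v}+\lambda\big), \tag{5.2}
$$

$$
P(A\triangle A')\le3v/L^2\ \Longrightarrow\ |(P_T-P)(A)-(P_T-P)(A')|\le C(m(v)+\lambda). \tag{5.3}
$$

We divide the levels into blocks with endpoints $p_j=\varrho^{-j}$, $0\le j\le J$, where $\varrho=e^{\sqrt L}$ and $J=\lceil\sqrt L\rceil$. Thus $p_J\le1/T$. The following two geometric facts are proved in Appendix B.

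LEMMA 5.1. *Let $\mu$ be a law on $\mathbb R^n$ with a density, and let $a\ge2$. There are at most $Ca^\nu$ Borel sets, each of measure at most $C/a$, such that every halfspace $\{r:r^\top x<t\}$ with $\mathbf 1^\top x=1$ and measure at most $1/a$ lies in one of them. Here $C$ depends only on $n$.*

LEMMA 5.2. *For each $p>0$ there is a Borel set $B(p)$, with $P(B(p))\le(n+1)p$, that contains $\{|f|>1\}$ for every affine function $f$ satisfying $P(|f|>1/(n+1))\le p$. For $p\ge1$ we take $B(p)=\mathbb R^n$.*

**5.1. The loss tails.** We attach to each $x$ a label $(B_0,\dots,B_{J-1})$, where $B_0=\mathbb R^n$ and, for $j\ge1$,

$$
A_x^-(p_j)\subset B_j,\qquad P(B_j)\le Cp_j .
$$

Given $B_j$, apply Lemma 5.1 to $P(\cdot\mid B_j)$ with $a=P(B_j)/p_{j+1}\in[\varrho,C\varrho]$. The halfspace $A_x^-(p_{j+1})$ has conditional probability $1/a$, so one of the resulting sets contains it. Let $B_{j+1}$ be the intersection of that set with $B_j$. Its probability is at most $Cp_{j+1}$, where $C$ is the constant of Lemma 5.1 and does not grow with $j$.

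There are at most $(C\varrho^\nu)^J=T^{\nu+o(1)}$ labels. Apply Lemma 4.1 to the portfolios with a given label, taking $\epsilon=1/(C\varrho L^2)$. Each label needs $T^{o(1)}$ representatives. We obtain $T^{\nu+o(1)}$ portfolios, chosen independently of the sample, such that every $x$ has a representative $x'$ with

$$
P\big(A_x^-(v)\triangle A_{x'}^-(v)\big)\le2v/L^2\qquad(1/T\le v\le1/2).
$$

Apply Lemma 3.2 to the representatives, with $y=(\nu+\kappa)L$ and the $u$ that attains $b(\nu+\kappa)$. The total failure probability is at most $T^{-\kappa+o(1)}$. Transfer each profile from $x'$ to $x$ by (5.3), adding $Cm$. Levels $v<1/T$ are covered by the inequality $D_x^-(v)\le v$. With high probability, every $x$ therefore has a profile $H^-$ with

$$
H^-(0)=0,\qquad D_x^-\le H^-+C\lambda,\qquad \tfrac12\|H^-\|^2\le(b(\nu+\kappa)+o(1))\lambda. \tag{5.4}
$$

**5.2. The gain tails.** Second-order dominance does not require correcting the gain tail at every level. For a given $x$, let $q=q_x(1/2)$ and

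$$
S_x(t)=P(|r^\top x-q|>t).
$$

Each level $v\in(0,1/2]$ corresponds to the number $t\ge0$ with $q+t=q_x(1-v)$. Call the level *exposed* if

$$
S_x\big(t/(n+1)\big)\le L^3\max(v,v_*).
$$

Lemma 5.2, applied to $f(r)=(r^\top x-q)/t$, shows that

$$
v\text{ exposed and }p\ge L^3\max(v,v_*)\quad\Longrightarrow\quad A_x^+(v)\subset B(p). \tag{5.5}
$$

If $t=0$, then $p\ge1$ and the conclusion is trivial.

We claim that, with high probability, every $x$ has a profile $H^+$ with

$$
H^+(0)=o(\lambda),\qquad D_x^+\le H^+\text{ at all exposed levels},\qquad \tfrac12\|H^+\|^2\le(b(\kappa)+o(1))\lambda. \tag{5.6}
$$

*Levels $v\ge v_*$.* Consider the grid of levels $\frac12(1-L^{-2})^i$, $i\ge0$, and put $B_j=B(2L^3p_j)$. The label of $x$ now records, for each $j<J$, which grid levels $v'\in(p_{j+1},p_j]$ satisfy $A_x^+(v')\subset B_j$. These levels form an initial segment of the block, so there are at most $L^3$ possibilities per block. The number of labels is at most $L^{3J}=T^{o(1)}$. Apply Lemma 4.1 to each label with $\epsilon=1/(2(n+1)\varrho L^5)$. This gives $T^{o(1)}$ representatives in total.

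Let $v\ge v_*$ be exposed for $x$. Let $v'$ be the largest grid level not exceeding $v$, and let $(p_{j+1},p_j]$ be its block. Since $v\le2p_j$, (5.5) gives $A_x^+(v')\subset A_x^+(v)\subset B_j$. The representative $x'$ has the same label, so $A_{x'}^+(v')\subset B_j$ as well. It follows that

$$
P\big(A_x^+(v)\triangle A_{x'}^+(v')\big)\le (v-v')+2\epsilon P(B_j)\le3v/L^2 .
$$

Apply Lemma 3.2 to the representatives, with $y=\kappa L$ and the $u$ that attains $b(\kappa)$. Use (5.3) and the inequality $\lambda\le m(v)$. With high probability, every $x$ has a profile $H$ with $H(0)=0$ and $\|H\|^2/2\le(b(\kappa)+o(1))\lambda$ such that $D_x^+\le H+Cm$ at all exposed levels $v\ge v_*$.

*Levels $v<v_*$.* By (5.5), all exposed tails at these levels lie in the single set $B(L^3v_*)$. Enlarge this set so that its probability is exactly $(n+1)L^3v_*$. The number of scenarios in it has mean $M=(n+1)L^6$, and with high probability differs from $M$ by at most $\sqrt{M\log L}$.

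Condition on this number and apply (F1) to the conditional law, with $\delta=1/L$. Since $Tv\le M$, we obtain, with high probability and for all these tails,

$$
D_x^+(v)\le C\big(\sqrt{\lambda'v}+\lambda'\big),\qquad \lambda'=(\log L)/T .
$$

For $v<v_*$, the right side is bounded by the profile

$$
H_*(v)=C\Big(\lambda'+\min\big\{v,\sqrt{\lambda'v},\sqrt{\lambda'v_*}\big\}\Big).
$$

It satisfies $H_*(0)=o(\lambda)$ and $\|H_*\|^2=O(\lambda'\log L)=o(\lambda)$. Taking $H^+=H+Cm+H_*$ proves (5.6).

**5.3. Verifying dominance.** Assume (5.2), (5.4), and (5.6), and fix $x$. Because $\sigma/\lambda\to\infty$, Lemma 3.1 applies with $\epsilon=\kappa$ for large $T$. Since $\|m\|$ and $\bar D$ are $o(\sqrt\lambda)$, (3.1) and (5.1) show that the resulting $\pi$ belongs to $\mathcal K(\eta,d)$.

Extend $F_x$ and $\Delta$ by zero to negative arguments. Part (i) of the lemma gives $\Delta(q-t)\ge m(F_x(q-t))\ge0$ for $t\ge0$. Let $v$ be the level corresponding to $t$, and put

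$$
e(t)=m(S_x(t))\le m(v)+m(F_x(q-t)),
$$

where the inequality follows from the subadditivity of $m$.

If $v$ is exposed, part (ii) gives $\Delta(q+t)\ge m(v)$. Otherwise, let $\bar v=\max(v,v_*)$. Part (iii), (5.2), and the definition of an exposed level give

$$
\Delta(q+t)\ge m(v)-C\sqrt{\lambda\bar v},\qquad e\big(t/(n+1)\big)\ge m(L^3\bar v)=\sqrt L\,\sqrt{\lambda\bar v}.
$$

In both cases,

$$
\Delta(q+t)+\Delta(q-t)\ge e(t)-\frac C{\sqrt L}\,e\Big(\frac t{n+1}\Big).
$$

Integrating over $[0,\tau]$ yields, for large $T$ and every $\tau\ge0$,

$$
\int_{q-\tau}^{q+\tau}\Delta\ \ge\ \Big(1-\frac{C(n+1)}{\sqrt L}\Big)\int_0^\tau e\ \ge0 .
$$

Since $\Delta\ge0$ to the left of $q$, we have $\int_0^t\Delta\ge0$ for all $t$. Thus $\pi_x\preceq_2P_x$, which proves Theorem 2.1(a). $\square$

**6. Radii below the threshold.** We prove Theorem 2.1(b) for $n\ge2$, and treat $n=1$ at the end. Choose $\beta\in(1/4,b(\nu))$, $\beta_0\in(0,1/4)$, and a fixed integer $J\ge2\nu$ such that

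$$
c':=\frac{(J-\nu)\beta+J\beta_0}{J+2}>c .
$$

By (2.3), $(\log N)^{-1}\log\mathbf Ee^{\theta Y_N}$ converges to $\Lambda(\theta)=((1-\theta)^{-1/2}-1)/2$ for $\theta<1$, and it is infinite for $\theta\ge1$. The function $\Lambda$ is smooth and steep. By the Gärtner–Ellis theorem [7, Theorem 2.3.6], $Y_N/\log N$ satisfies a large deviation principle with speed $\log N$ and rate $\Lambda^*(s)=\sup_\theta(\theta s-\Lambda(\theta))$.

At $s=\beta$, the supremum is attained at some $\theta\in(0,1)$. By (2.2), $\beta<(\nu+\Lambda(\theta))/\theta$, so $\Lambda^*(\beta)<\nu$. Consequently,

$$
\frac{Y_N}{\log N}\to\frac14\ \text{ in probability},\qquad p_N:=\mathrm{Prob}(Y_N\ge\beta\log N)\ge N^{-\nu}\ \text{ for large }N. \tag{6.1}
$$

**6.1. The market.** Put $N=\lfloor T^{1/(J+2)}\rfloor$, $N_0=N^J$, and $\delta_j=N^{-j-1}$. The returns are functions of a uniform variable $\omega\in[0,1]$. We also write $P$ and $P_T$ for the law and the empirical law of $\omega$. Partition $[0,1]$ into:

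- intervals $I_j$ of length $L^{-2j}$, for $\nu<j\le J$;
- consecutive intervals $Q_{0,1},\dots,Q_{0,N_0}$, each of length $\ell_0=1/(L^2N_0)$;
- one remaining interval $I_*$.

For $\omega\in I_j$, let $y\in[0,1]$ be its relative position in $I_j$. Let $i(j)\in\{1,\dots,\nu\}$ be congruent to $j$ modulo $\nu$. The returns involve a base $R>1$, to be chosen last:

- on $I_j$, assets $2i(j)-1$ and $2i(j)$ pay $R^{2\delta_j+y}$ and $R^{2\delta_j-y}$, respectively;
- on $I_*$, asset 1 pays $R^2$;
- on $Q_{0,a}$, asset 1 pays $R^{N_0+3-a}$.

All other payoffs are zero.

For $z\in[1/3,2/3]^\nu$, let $x(z)$ be the long-only portfolio with weights $R^{-z_i}/s(z)$ and $R^{z_i}/s(z)$ on assets $2i-1$ and $2i$, where $s(z)$ normalizes their sum. Then

$$
R^{\tau_z}\le s(z)\,r^\top x(z)\le2R^{\tau_z},\qquad
\tau_z=\begin{cases}2\delta_j+|y-z_{i(j)}|&\text{on }I_j,\\ 2-z_1&\text{on }I_*,\\ N_0+3-a-z_1&\text{on }Q_{0,a}.\end{cases} \tag{6.2}
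$$

The function $\tau_z$ does not depend on $R$. We set $\tau_z=-\infty$ at the total-loss scenario.

For $\nu<j\le J$ and $1\le a\le N$, define the thresholds $t_{j,a}=(a+2)\delta_j$ and the events $E_{j,a}=\{\tau_z\le t_{j,a}\}$. Define also

$$
Q_{j,a}=\{\omega\in I_j:\ (a-1)\delta_j<|y-z_{i(j)}|\le a\delta_j\},
$$

with the central point included when $a=1$. Each $Q_{j,a}$ has length $\ell_j=2\delta_jL^{-2j}$. For large $T$, the event $E_{j,a}$ has the following structure:

- it misses $I_*$, the sets $Q_{0,a'}$, and every $I_{j'}$ with $j'<j$;
- it meets $I_j$ in the interval $Q_{j,1}\cup\dots\cup Q_{j,a}$;
- it meets the sets $I_{j'}$ with $j'>j$ in intervals of total length at most $6a\ell_j/L^2$.

For the gain tail, put $t_{0,a}=N_0+2-a$ and $E_{0,a}=\{\tau_z>t_{0,a}\}=Q_{0,1}\cup\dots\cup Q_{0,a}$, for $1\le a\le N_0$.

None of the probabilities $P(E_{j,a})$ depends on $z$. Moreover, $\ell_j\ge T^{\alpha-1}$ for all $j\in\{0,\nu+1,\dots,J\}$ and large $T$, where $\alpha=1/(2J+4)$.

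**6.2. A portfolio favored by the sample.** By (F2), the sample can be coupled with a Brownian motion $W$ so that, with high probability, every interval $I$ satisfies

$$
(P-P_T)(I)=\frac{W(I)}{\sqrt T}+O\Big(|I|\sqrt{L/T}+\frac LT\Big). \tag{6.3}
$$

Here $W(I)$ is the increment over $I$, extended additively to unions of intervals. We also assume that (F1) holds for intervals with $\delta=1/T$.

Let $\varsigma_j=1$ for $j>\nu$ and $\varsigma_0=-1$. Define vectors $Z_j$ by $Z_{j,a}=\varsigma_jW(Q_{j,a})/\sqrt{\ell_j}$. For fixed $z$, these are independent standard Gaussian vectors. Put $\Gamma_j=\beta\log N$ for $j>\nu$ and $\Gamma_0=\beta_0\log N_0$. Their sum is $\Gamma=(c'+o(1))L$.

LEMMA 6.1. *With high probability, there is a $z$ such that $\|\Pi Z_j\|^2\ge2\Gamma_j$ for all $j$.*

*Proof.* The case $j=0$ does not involve $z$ and follows from (6.1). The other conditions separate over the coordinates of $z$, and we treat them by the second moment method.

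Fix $i$, and let $h$ be the number of indices $j$ with $i(j)=i$. Let $S$ be the Lebesgue measure of the set of $z_i\in[1/3,2/3]$ that satisfy these $h$ conditions. Then $\mathbf ES=p_N^h/3$.

The vectors $Z_j$ at two points $z_i,z_i'$ are independent unless $|z_i-z_i'|\le2N^{-j}$. Suppose this inequality holds for exactly $l$ of the $h$ indices. Then both points satisfy all the conditions with probability at most $p_N^{2h-l}$. If $l\ge1$, the largest of these indices is at least $l\nu+1$, so such pairs have area at most $4N^{-l\nu-1}$. By (6.1),

$$
\mathbf ES^2\le p_N^{2h}\Big(\frac19+\sum_{l=1}^h4N^{-l\nu-1}p_N^{-l}\Big)\le p_N^{2h}\Big(\frac19+\frac{4J}N\Big).
$$

Hence $\mathrm{Prob}(S>0)\ge(\mathbf ES)^2/\mathbf ES^2\to1$. $\square$

**6.3. No admissible reweighting corrects it.** Fix such a $z$. Apply (6.3) to $Q_{j,1}\cup\dots\cup Q_{j,a}$, whose length $a\ell_j$ is at most $L^{-2}$. Apply (F1) to the remaining intervals of $E_{j,a}$. This gives, uniformly in $j$ and $a$,

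$$
\varsigma_j(P-P_T)(E_{j,a})=\sqrt{\ell_j/T}\,(Z_{j,1}+\dots+Z_{j,a})+O\Big(\sqrt{\frac{a\ell_j}{TL}}\Big). \tag{6.4}
$$

Let $\zeta_j$ be the positive multiple of $\Pi Z_j$ with $\|\zeta_j\|^2=2\Gamma_j$. By (F3) and Lemma 6.1, $\langle\zeta_j,Z_j\rangle\ge2\Gamma_j$. Append a final zero entry to $\zeta_j$, and define

$$
w_{j,a}=\frac{\zeta_{j,a}-\zeta_{j,a+1}}{\sqrt{T\ell_j}}\ge0,\qquad g=\sum_{j,a}\varsigma_jw_{j,a}\mathbf 1_{E_{j,a}} .
$$

Telescoping gives $\sup|g|\le\sum_{j,a} w_{j,a}=O(\sqrt L\,T^{-\alpha/2})$. Summation by parts and the Cauchy–Schwarz inequality give

$$
\sum_aw_{j,a}\sqrt{a\ell_j}=\frac1{\sqrt T}\sum_a\zeta_{j,a}\big(\sqrt a-\sqrt{a-1}\big)=O\Big(\frac L{\sqrt T}\Big). \tag{6.5}
$$

Combining (6.4) and (6.5), we get

$$
(P-P_T)g\ge\frac{2\Gamma}T-O\Big(\frac{\sqrt L}T\Big). \tag{6.6}
$$

Next consider the function equal to $\varsigma_j\zeta_{j,a}/\sqrt{T\ell_j}$ on $Q_{j,a}$ and zero elsewhere. Its squared $L^2(P)$ norm is $2\Gamma/T$. By (6.5), its distance from $g$ in that norm is at most $\sum_{j,a} w_{j,a}\sqrt{6a\ell_j}/L=O(T^{-1/2})$. Therefore $Pg^2=(2+o(1))\Gamma/T$.

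The thresholds on $\tau_z$ partition $[0,1]$ into sets on which $g$ is constant. Each such set is a union of $O(J)$ intervals and has probability at least $T^{\alpha-1}$. By (F1), its empirical probability is $1+o(1)$ times its true probability, uniformly. Hence

$$
P_Tg^2=(2+o(1))\Gamma/T. \tag{6.7}
$$

Since $\sigma\le T^{-1+o(1)}$, replacing $P_T$ by $\eta$ changes the integrals of $g$ and $g^2$ by $o(1/T)$. For $\pi\in\mathcal K(\eta,d)$, the entropy inequality gives

$$
\pi g\le d+\log\eta e^g\le d+\eta g+\big(\tfrac12+o(1)\big)\eta g^2 .
$$

With (6.6) and (6.7), this yields $\pi g-Pg\le(c-c'+o(1))L/T\le-1/T$ for large $T$.

Up to an additive constant, $g=\sum w_{j,a}\mathbf 1\{\tau_z\le t_{j,a}\}$, and $\sum w_{j,a}\le1$ for large $T$. We conclude that every $\pi\in\mathcal K(\eta,d)$ has a threshold $t$ with

$$
\pi(\tau_z\le t)\le P(\tau_z\le t)-1/T. \tag{6.8}
$$

**6.4. The risk measure.** List the thresholds, together with $N_0+2$, as $t_1<\dots<t_M$. Let $v_0=0$ and $v_l=P(\tau_z\le t_l)$. These numbers do not depend on $z$, and $v_M=1$. Define $\phi=R^{-t_l}$ on $(v_{l-1},v_l]$. For a law $\mu$ with quantile function $q_\mu$, set

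$$
U(\mu)=\int_0^1\phi(v)q_\mu(v)\,dv,\qquad \Upsilon(\mu)=-U(\mu)\Big/\int_0^1\phi .
$$

Since $\phi$ is a positive nonincreasing step function, $\Upsilon$ is a finite mixture of conditional values-at-risk. It is therefore law-invariant and coherent [1].

Let $x=x(z)$. By (6.2), $s(z)U(P_x)\le2$. Let $\xi>0$ be the least positive difference $\tau_z(\omega_k)-t_l$ over all sampled points $\omega_k$ and all $l$. Take $\pi\in\mathcal K(\eta,d)$, and let $t_l$ satisfy (6.8). For $v\in(v_l-1/T,v_l]$, we have $s(z)q_{\pi_x}(v)\ge R^{t_l+\xi}$ and $\phi(v)\ge R^{-t_l}$. Therefore

$$
s(z)U(\pi_x)\ge R^\xi/T\qquad\text{for all }\pi\in\mathcal K(\eta,d).
$$

It follows that $\Upsilon_{\rm wc}(x)<\Upsilon(P_x)$ as soon as $R^\xi>2T$.

The points $\omega_k$, the vector $z$, and the number $\xi$ do not depend on $R$. Thus, on an event of probability $1-o(1)$, (2.1) fails for all sufficiently large $R$. By Fatou's lemma, there is a deterministic $R=R_T$ for which it fails with probability $1-o(1)$. Dividing all returns by $R^{N_0+2}$ places them in $[0,1]$ and preserves the failure.

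For $n=1$, choose $\beta\in(0,1/4)$ and carry out the construction with $\nu$ replaced by 1. Fix $z=1/2$ and take the payoff of $x(1/2)$ as the only asset. The conclusion of Lemma 6.1 holds at this $z$ by the first statement in (6.1), and the rest of the argument is unchanged. This proves Theorem 2.1(b). $\square$

**7. Conclusions.** With independent scenarios, nonnegative payoffs, and one total-loss scenario of small probability, the ambiguity set of [6] certifies the true risk of all portfolios under all law-invariant coherent risk measures. The critical radius is $c_n(\log T)/T$. The loss tail contributes $b(\lfloor n/2\rfloor)$ to the constant, and the gain tail contributes $1/4$ whatever the number of assets.

The threshold concerns the simultaneous guarantee in the least favorable market. A smaller radius may suffice for a particular distribution, or for the minimizer of one fixed risk measure alone. For the larger class of monotone functionals, we have determined the order of the radius but not its constant.

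**Appendix A. Reduction to positive densities.** Fix $T,\sigma,d$, and $i$. The relation $\mu\preceq_i\mu'$ is equivalent to $\mu g\ge\mu'g$ for all bounded continuous nonincreasing $g$ on $[0,\infty)$, with $g$ also convex when $i=2$.

If $\mathcal V_i$ fails, there is an $x$ such that each $\pi\in\mathcal K(\eta,d)$ strictly violates one of these inequalities. By compactness of $\mathcal K(\eta,d)$, finitely many functions $g$ suffice, with a uniform positive margin. Failure therefore persists under small changes of the scenarios and weakly small changes of $P$. In particular, $\mathcal V_i$ is measurable.

Because $\mathcal X$ is bounded, the convex cone $\mathcal R$ contains $\mathbf 1$ in its interior. Hence $P$ is a weak limit of laws $P^{(j)}$ with positive densities on $\mathcal R$. Couple the samples so that they converge almost surely. Fatou's lemma gives

$$
\mathrm{Prob}_P(\mathcal V_i\text{ fails})\le\liminf_j\mathrm{Prob}_{P^{(j)}}(\mathcal V_i\text{ fails}).
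$$

A bound that is uniform over positive densities thus holds for every $P$. $\square$

**Appendix B. Proofs of Lemmas 5.1 and 5.2.**

*Proof of Lemma 5.1.* For $n=1$, take the union of all the half-lines in question. For $n\ge2$, we use Matoušek's shallow cutting lemma [18] in the following form. Given $M\ge a$ nonvertical hyperplanes in general position in $\mathbb R^n$, define the *level* of a point as the number of hyperplanes strictly below it. The points of level at most $2M/a$ can be covered by $Ca^{\lfloor n/2\rfloor}$ closed, possibly unbounded, simplices, the interior of each meeting at most $M/a$ hyperplanes.

Identify the pairs $(x,t)$ satisfying $\mathbf 1^\top x=1$ with $\mathbb R^n$, and associate with $r$ the hyperplane $t=r^\top x$. By (F1), there is a set of $M\ge na$ points whose empirical law approximates $\mu$ within $1/a$ on all halfspaces. Since $\mu$ has a density, their hyperplanes can be taken in general position. Every halfspace in the statement corresponds to a pair of level at most $2M/a$.

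Keep only the simplices that contain such a pair. A hyperplane strictly below some point of one of these simplices either meets its interior, or passes below or through that pair. Hence every point of the simplex has level at most $3M/a+n\le4M/a$, and its halfspace has $\mu$-measure at most $5/a$.

For each simplex, take the union of all these halfspaces. The intersection of the simplex with a cube is a polytope with at most $C$ vertices. By linearity, the union of the halfspaces over that polytope equals the union over its vertices, so it has measure at most $5C/a$. Letting the cube grow completes the proof. $\square$

*Proof of Lemma 5.2.* We use the classical maximal determinant argument. Let $p<1$, and let $\mathcal F$ be the set of affine functions with $P(|f|>1/(n+1))\le p$. It contains a neighborhood of zero and is closed by Fatou's lemma. It is also bounded. Indeed, if $\|f_j\|\to\infty$ and $f_j/\|f_j\|$ converges, then $|f_j|\to\infty$ almost surely, because $P$ has a density.

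Choose $f_0,\dots,f_n\in\mathcal F$ whose coefficient vectors have the largest absolute determinant. By Cramer's rule, every $f\in\mathcal F$ is a linear combination of these functions with coefficients in $[-1,1]$. Hence

$$
\{|f|>1\}\subset B(p):=\bigcup_{i=0}^n\{|f_i|>1/(n+1)\},
$$

and $P(B(p))\le(n+1)p$. $\square$
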